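# Summable Errors in the Extragradient Method for Operators Which Are Lipschitz Only on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Computational errors can push the iterates of the extragradient method out of the feasible set $C$. We determine how regular a continuous monotone operator, Lipschitz on $C$, must be outside $C$ for the method with a constant step to withstand summable errors. Suppose that the problem is solvable and that, at distance $t$ from $C$, the Lipschitz inequality fails by at most $\omega(t)$, where $\omega$ is a concave modulus. In a Hilbert space, errors $\Delta_k$ with $\sum(\Delta_k+\omega(\Delta_k)^2)<\infty$ preserve weak convergence. This condition cannot be weakened if a proper exposed face of $C$ contains a segment. We then classify the compact convex bodies in $\mathbb R^N$. On strictly convex bodies with $N\le3$, continuity outside $C$ suffices. On every other body, including the four-dimensional ball, the Hölder exponent $1/2$ is sharp. In particular, a recent theorem of Reich and Zaslavski needs a hypothesis outside $C$.

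**Keywords:** Convex body; extragradient method; Hilbert space; summable errors; variational inequality

**Mathematics Subject Classification:** 47H05, 47H14, 52A20

## 1. Introduction

The extragradient method of Korpelevich [9] solves monotone variational inequalities by means of two projections per step. For its weak convergence in Hilbert space, see [3]. Exact iterates which start in the feasible set $C$ stay there, so the operator only needs to be Lipschitz on $C$. The same is true if the errors occur inside the projections [5] or if the approximate projections are feasible [4]. For operators which are Lipschitz on the whole space, general summable errors were treated by Svaiter [12].

Reich and Zaslavski [10, Theorem 2.2] allow arbitrary summable errors after both projections, but state the Lipschitz condition on $C$ only. Their argument applies this condition at points which may be infeasible (see (3.6) there). It is valid for operators which are Lipschitz on the whole space. We ask how far this global requirement can be relaxed for operators which are monotone and continuous everywhere. The answer depends on the shape and the dimension of $C$, and we give it for all convex bodies in $\mathbb R^N$.

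Our sufficient condition in Hilbert space adapts a known observation: an additive defect in the Lipschitz inequality enters the extragradient estimate through its square [7] (see also [11]). The main contributions are the matching counterexamples and the convergence theorem in dimension three. Convex functions whose gradients change direction from one scale to the next were used for other counterexamples by Bolte and Pauwels [2].

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The metric projection $P_C$ is nonexpansive and satisfies
$$\langle x-P_C(x),c-P_C(x)\rangle\le0,\qquad x\in H,\ c\in C. \tag{1.1}$$
For a continuous monotone operator $f:H\to H$, put
$$S=\mathrm{SOL}(C,f)=\{x_*\in C:\langle f(x_*),c-x_*\rangle\ge0\text{ for all }c\in C\}.$$
By Minty's lemma, $f(x_*)$ may be replaced here by $f(c)$. The set $S$ is closed and convex, and it is nonempty if $C$ is compact [8]. We also use three standard facts.

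* If nonnegative sequences satisfy $a_{k+1}\le(1+p_k)a_k-b_k+q_k$ and $\sum(p_k+q_k)<\infty$, then $\{a_k\}$ converges and $\sum b_k<\infty$ [1].
* (Opial) If $S\neq\emptyset$, $\{\|x_k-x_*\|\}$ converges for each $x_*\in S$, and all weak cluster points of $\{x_k\}$ lie in $S$, then $\{x_k\}$ converges weakly to a point of $S$ [1].
* (Alexandrov) A convex function on an open convex subset of $\mathbb R^n$ has a second order Taylor expansion at almost every point [6].

## 2. The first main result

Fix $L>0$ and $\tau\in(0,L^{-1})$. We always write
$$\ell=\tau L\in(0,1),\qquad g=\tau f.$$
Given sequences $\{x_k\}_{k=0}^\infty,\{y_k\}_{k=0}^\infty\subset H$, put
$$\bar y_k=P_C(x_k-g(x_k)),\qquad \bar x_{k+1}=P_C(x_k-g(y_k)).$$
We call the two sequences an *orbit with errors* $\Delta_k$ if
$$\|y_k-\bar y_k\|\le\Delta_k,\qquad\|x_{k+1}-\bar x_{k+1}\|\le\Delta_k,\qquad k\ge0.$$
This is the error model of [10].

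A *modulus* is a continuous, nondecreasing and concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Let $\mathcal M(C,\omega)$ be the set of all continuous monotone operators $f:H\to H$ such that
$$\|f(x)-f(c)\|\le L\|x-c\|+\omega(\operatorname{dist}(x,C)),\qquad x\in H,\ c\in C.$$
Each of these operators is $L$-Lipschitz on $C$.

**Theorem 2.1.** *Let $\omega$ be a modulus and let $\{\Delta_k\}_{k=0}^\infty\subset(0,\infty)$. Consider the condition*
$$\sum_{k=0}^\infty\big(\Delta_k+\omega(\Delta_k)^2\big)<\infty. \tag{2.1}$$

*(a) Assume that (2.1) holds, $f\in\mathcal M(C,\omega)$ and $S\ne\emptyset$. Then in every orbit with errors $\Delta_k$, the sequences $\{x_k\}$ and $\{y_k\}$ converge weakly to a common point of $S$.*

*(b) Assume that (2.1) fails and that some supporting hyperplane of $C$ contains a nondegenerate segment of $C$, but not all of $C$. Then there are $f\in\mathcal M(C,\omega)$ with $S\neq\emptyset$ and an orbit with errors $\Delta_k$ such that $\{x_k\}$ does not converge weakly. Moreover, $f$ is the gradient of a convex function, $x_0\in C$, and $y_k=\bar y_k$ for all $k$.*

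Part (b) applies, for instance, to half-spaces, orthants and polytopes of dimension at least two. The proof relies on two lemmas.

## 3. Auxiliary results

For an orbit with errors $\Delta_k$ and for $k\ge1$, set
$$\varepsilon_k=\Delta_{k-1}+\Delta_k,\qquad r_k=\|x_k-\bar y_k\|,$$
$$\mu_k=\varepsilon_k+\|g(x_k)-g(\bar x_k)\|+\|g(y_k)-g(\bar y_k)\|.$$

**Lemma 3.1.** *Let $f$ be monotone on $H$ and $L$-Lipschitz on $C$, and let $x_*\in S$. With $c_0=(1-\ell^2)/2$, we have, for $k\ge1$,*
$$\|\bar x_{k+1}-x_*\|^2\le(\|x_k-x_*\|+\Delta_k)^2-c_0r_k^2+(3+4/c_0)\mu_k^2 .$$

*Proof.* We drop the index $k$ and write $z=\bar x_{k+1}$. By (1.1),
$$\|z-x_*\|^2\le\|x-x_*\|^2-\|x-z\|^2+2\langle g(y),x_*-z\rangle,$$
$$-\|x-z\|^2\le-r^2-\|z-\bar y\|^2+2\langle g(x),z-\bar y\rangle .$$
Combining these inequalities and completing the square in $z-\bar y$, we obtain
$$\|z-x_*\|^2\le\|x-x_*\|^2-r^2+\|g(x)-g(y)\|^2+2\langle g(y),x_*-\bar y\rangle .$$
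Since $\bar x,\bar y\in C$, we have $\|g(x)-g(y)\|\le\ell r+\mu$. Since $x_*\in S$ and $g$ is monotone,
$$\langle g(y),x_*-\bar y\rangle\le\langle g(y)-g(x_*),x_*-\bar y\rangle\le\langle g(y)-g(x_*),y-\bar y\rangle\le\Delta(\|x-x_*\|+r+\mu).$$
As $\Delta\le\mu$, it follows that
$$\|z-x_*\|^2\le(\|x-x_*\|+\Delta)^2-2c_0r^2+4\mu r+3\mu^2 .$$
Finally, $4\mu r\le c_0r^2+4\mu^2/c_0$. □

The next lemma provides convex functions whose gradients have a small component along the set of minimizers. The direction of this component can be prescribed scale by scale.

**Lemma 3.2.** *There are absolute constants $\rho_0\in(0,1)$ and $\Lambda\ge1$ with the following property. For each $C^2$ map $\varphi:\mathbb R\to\mathbb R^2$ with $\|\varphi\|,\|\varphi'\|,\|\varphi''\|\le2$, there is a convex function $G_\varphi:\mathbb R^2\times\mathbb R\to\mathbb R$ with a $\Lambda$-Lipschitz gradient such that, for $\|(s,u)\|<\rho_0$,*
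$$G_\varphi(s,u)=\begin{cases}\frac12u^2\big(1+10\|s\|^2+\langle\varphi(\log u),s\rangle\big),&u>0,\\0,&u\le0.\end{cases} \tag{3.1}$$

*Proof.* Denote the right-hand side of (3.1) by $G$. This is a $C^1$ function on $\mathbb R^3$. For $u>0$,
$$G_{ss}=10u^2I,\qquad G_{su}=u(20s+\varphi+\tfrac12\varphi'),\qquad G_{uu}=1+10\|s\|^2+\langle\varphi+\tfrac32\varphi'+\tfrac12\varphi'',s\rangle .$$
Since $\|\varphi+\frac12\varphi'\|^2\le9$, there is an absolute $\rho_0$ such that $\|G_{su}\|^2\le10u^2G_{uu}$ whenever $\|s\|\le3\rho_0$. Hence, on the ball of radius $3\rho_0$, $G$ is convex and $\nabla G$ is Lipschitz, uniformly in $\varphi$.

Fix a smooth function $\chi$ supported in this ball and equal to $1$ on the ball of radius $2\rho_0$. Let $A$ be a common Lipschitz constant of the maps $\nabla(\chi G)$, and put
$$G_\varphi(v)=\chi(v)G(v)+A(\|v\|-\rho_0)_+^2 .$$
Both terms are convex for $\|v\|\le2\rho_0$. For $\|v\|\ge2\rho_0$, the Hessian of the second term is at least $AI$. Thus $G_\varphi$ is convex. □

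## 4. Proof of Theorem 2.1

(a) We have $\mu_k\le2\varepsilon_k+\tau\omega(\Delta_{k-1})+\tau\omega(\Delta_k)$, so $\sum\mu_k^2<\infty$. Let $x_*\in S$. Lemma 3.1 and two applications of the inequality $(a+\Delta)^2\le(1+\Delta)(a^2+\Delta)$ give
$$\|x_{k+1}-x_*\|^2\le(1+\Delta_k)^2\|x_k-x_*\|^2-c_0r_k^2+q_k,$$
where $q_k\ge0$ and $\sum q_k<\infty$. Therefore $\{\|x_k-x_*\|\}$ converges and $r_k\to0$. For $c\in C$, monotonicity and (1.1) yield
$$\langle g(c),c-\bar y_k\rangle\ge\langle g(\bar y_k),c-\bar y_k\rangle\ge\langle g(\bar y_k)-g(x_k)+x_k-\bar y_k,\,c-\bar y_k\rangle\to0 .$$
By Minty's lemma, all weak cluster points of $\{x_k\}$ lie in $S$. Opial's lemma and the relation $\|x_k-y_k\|\to0$ complete the proof.

(b) If $\sum\Delta_k=\infty$, take $f=0$ and use the errors to travel back and forth along the segment. We may thus assume that $\sum\Delta_k<\infty$ and $\sum\omega(\Delta_k)^2=\infty$. By concavity, $\omega(d)/d\to\infty$ as $d\to0^+$.

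After a translation, there are orthogonal unit vectors $e,\nu$, a point $q\in C$ and a positive number $\rho\le\min\{\rho_0/4,1/200\}$ such that
$$se\in C\ \ (|s|\le2\rho),\qquad\langle\nu,c\rangle\le0\ \ (c\in C),\qquad\langle\nu,q\rangle<0 .$$
Let $\kappa=\ell/\Lambda$ and $\varphi(\lambda)=(\sin\lambda,0)$, and define
$$g(x)=\kappa\nabla_x\big[G_\varphi\big((\langle e,x\rangle,0),-\langle\nu,x\rangle\big)\big]+\tau\omega(\langle\nu,x\rangle_+)\nu .$$
This is the gradient of a convex function, and $g(0)=0$. Since $\langle\nu,x\rangle_+\le\operatorname{dist}(x,C)$, we have $f\in\mathcal M(C,\omega)$.

Consider an exact step from $x=se+d\nu$, where $|s|\le2\rho$ and $d>0$ is small. Here $g(x)=\tau\omega(d)\nu$, so the first projection gives
$$y=P_C(se-t\nu),\qquad t=\tau\omega(d)-d\in[\tau\omega(d)/2,\ \tau\omega(d)].$$
Put $D=y-se$ and $u=-\langle\nu,y\rangle$, so that $0\le u\le\|D\|\le t$. Inequality (1.1), with $c=se$ and with $c=q$, gives
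$$\|D\|^2\le tu,\qquad t|\langle\nu,q\rangle|\le\|D\|(\|q-se\|+t).$$
Hence there is $c_1>0$, independent of $s$ and $d$, such that
$$c_1\omega(d)\le u\le\tau\omega(d). \tag{4.1}$$
By (3.1), $x-g(y)$ is the sum of $s'e$ and a nonnegative multiple of $\nu$, where
$$s'=s-\tfrac12\kappa u^2\big(\sin\log u+20\langle e,y\rangle\big),\qquad|20\langle e,y\rangle|\le\tfrac12 .$$
Thus $P_C(x-g(y))=s'e$, provided that $|s'|\le2\rho$.

The number $u$ depends continuously on $d$. Let $\Delta>0$ be small and choose a sign. By (4.1), there is $d\in(0,\Delta]$ for which $\sin\log u=\mp1$ and $u\ge \exp(-2\pi)c_1\omega(\Delta)$. For this $d$,
$$c_2\,\omega(\Delta)^2\le\pm(s'-s)\le\rho,$$
where $c_2>0$ is independent of $s$ and $\Delta$.

Keep $x_k=0$ until all the remaining errors are small enough. From then on, if $\bar x_k=s_ke$, take $x_k=s_ke+d_k\nu$, with $d_k\le\Delta_{k-1}$ chosen as above. Increase $s_k$ until $s_k\ge\rho$, then decrease it until $s_k\le-\rho$, and so on. Each phase ends because $\sum\omega(\Delta_k)^2=\infty$. Hence $\langle e,x_k\rangle=s_k$ diverges. □

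## 5. The second main result

A *convex body* in $\mathbb R^N$ is a compact convex set with nonempty interior. It is *strictly convex* if its boundary contains no nondegenerate segment. The preceding construction needs such a segment. We now show that it can be dispensed with precisely when $N\ge4$.

**Theorem 5.1.** *Let $C$ be a convex body in $H=\mathbb R^N$.*

*(a) Assume that $N\ge4$ or that $C$ is not strictly convex. Let $\omega$ be a modulus such that*
$$\limsup_{t\to0^+}\omega(t)/\sqrt t=\infty. \tag{5.1}$$
*Then some $f\in\mathcal M(C,\omega)$ has an orbit with summable errors for which $x_0\in C$ and $\{x_k\}$ diverges.*

*(b) Assume that $N\le3$ and that $C$ is strictly convex. Let $f:\mathbb R^N\to\mathbb R^N$ be continuous and monotone, and $L$-Lipschitz on $C$. Then in every orbit with summable errors, $\{x_k\}$ and $\{y_k\}$ converge to a common point of $S$.*

Together with Theorem 2.1(a), this gives the following classification.

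**Corollary 5.2.** *Let $C\subset\mathbb R^N$ be a convex body and let $\omega$ be a modulus. All orbits with summable errors converge for all $f\in\mathcal M(C,\omega)$ if and only if either $\omega(t)=O(\sqrt t)$ as $t\to0^+$, or $C$ is strictly convex and $N\le3$.*

The idea for $N\ge4$ is as follows. An outward error of size $\delta t^2$ at a boundary solution sends $y_k$ a distance $t$ into $C$. A skew part of the operator turns this into an almost tangential step of order $t$. Exact steps then lead back to the solution set, with a displacement of order at least $t^2$ along the boundary. Since $\delta$ is arbitrarily small, the orbit can travel along the boundary at an arbitrarily small cost.

## 6. An auxiliary result

In this section $C$ is a convex body in $\mathbb R^N$, $N\ge4$. We fix $\kappa>0$, then $\eta\in(0,\kappa^2]$, and then $\delta_0>0$, each sufficiently small in terms of $\ell$ and its predecessors. The constants implied by $O(\cdot)$ in this section are absolute.

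**Coordinates.** Take a boundary point at which the unit outer normal is unique. Choose an orthonormal basis in which this normal is $(e_1+e_3)/\sqrt2$, and write
$$x=(s,w,\zeta),\qquad s=(\xi,\sigma),\quad w=(a,b),\quad\zeta\in\mathbb R^{N-4}.$$
Near the chosen point, $C$ is described by an inequality $\xi\le\Gamma(\sigma,w,\zeta)$, where $\Gamma$ is concave and $\Gamma+a$ is $\eta$-Lipschitz. The unit outer normals there equal $(e_1+e_3)/\sqrt2+O(\eta)$.

By the theorems of Alexandrov and Fubini, we can place the origin at a nearby boundary point so that $\Gamma$ has a second order expansion at $(\sigma,0,0)$ for almost all small $\sigma$. Fix a ball $B$ about the origin, of radius $4\rho\le\min\{\eta,\rho_0/2\}$, in which the above description holds. Put
$$\gamma(\sigma)=\Gamma(\sigma,0,0),\qquad z(\sigma)=((\gamma(\sigma),\sigma),0,0)\in\partial C,\qquad|\sigma|\le\rho .$$
For almost every $\sigma$, the point $z(\sigma)$ belongs to a closed ball of positive radius contained in $C$. Also, for $x=(s,w,0)\in B$,
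$$\xi-\gamma(\sigma)\le-a-\eta\|w\|\quad\Longrightarrow\quad x\in C. \tag{6.1}$$

**The Lipschitz part of the operator.** Let $Jx=(0,(-b,a),0)$. For $\varphi$ as in Lemma 3.2, define
$$g_\varphi(x)=\kappa\nabla_x[G_\varphi(s,a+b)]+\tfrac12\kappa Jx .$$
This operator is monotone, and its Lipschitz constant is at most $3\kappa\Lambda\le\ell/2$. Write
$$u=u(x)=(a+b)_+,\qquad\Theta(w)=(u-b/2,\ u+a/2).$$
The map $\Theta$ is Lipschitz and positively homogeneous, and it vanishes only at $0$. If $\varphi$ is constant and $x\in B$, then
$$g_\varphi(x)=\big(\tfrac12\kappa u^2(\varphi+20s),\ \ \kappa\Theta(w)+O(\kappa\eta\|w\|),\ \ 0\big). \tag{6.2}$$

**The steep part of the operator.** Fix three functions on $\mathbb R$:

* a smooth compactly supported $\psi$ with $|\psi|\le1/4$ and $\psi(\lambda)=\lambda$ near $0$;
* the function $\Psi$ with $\Psi''=|\psi''|$ and $\Psi(0)=\Psi'(0)=0$;
* a convex $C^1$ function $\theta$ with $\theta'=0$ on $(-\infty,1/2]$ and $\theta'=1$ on $[3/4,\infty)$.

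For $\delta\in(0,\delta_0]$ and small $t>0$, put $d=\delta t^2$, $\alpha=t^{3/4}$ and
$$K_{\delta,t}(x)=td\Big[\theta\Big(\frac{\operatorname{dist}(x,C)}d+\psi\Big(\frac{\alpha b}d\Big)\Big)+\Psi\Big(\frac{\alpha b}d\Big)\Big].$$
This function is convex. Indeed, $\theta$ is a supremum of affine functions with slopes $\lambda\in[0,1]$, and $\lambda\psi+\Psi$ is convex for each such $\lambda$. It is also of class $C^1$, since its first term is constant near $C$.

Denote the gradients of its two terms by $g^{\rm out}$ and $g^{\rm in}$. For small $t$, direct differentiation gives the following properties.

**(K1)** $\|g^{\rm out}\|\le2t$, and $g^{\rm out}(x)=0$ if $\operatorname{dist}(x,C)\le d/4$.

**(K2)** The operator $g^{\rm in}(x)=t\alpha\Psi'(\alpha b/d)e_4$ is monotone, has norm $O(t\alpha)$ and has Lipschitz constant $O(\sqrt t/\delta)$. It vanishes in a slab around $\{b=0\}$.

**(K3)** If $\nu$ is a unit outer normal at $z(\sigma)$, then $\nabla K_{\delta,t}(z(\sigma)+d\nu)=t(\nu+\alpha e_4)$.

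The tilt $\alpha e_4$ in (K3) will compensate for the curvature of $\partial C$.

Call a nondegenerate closed interval $I\subset[-\rho,\rho]$ *$\delta$-admissible* if $|I|\le\delta$ and $\gamma(\sigma)-m\sigma$ is $\delta$-Lipschitz on $I$ for some $m$ with $|m|\le\eta$. The derivative of $\gamma$ is monotone and bounded by $\eta$. Hence, for each $\delta>0$, the interval $[-\rho,\rho]$ can be divided into finitely many $\delta$-admissible intervals.

**Lemma 6.1.** *Let $\delta\in(0,\delta_0]$, and let $I$ be a $\delta$-admissible interval with endpoints $\sigma',\sigma''$, taken in either order. There is a constant $\varphi\in\mathbb R^2$, $\|\varphi\|\le2$, such that for all sufficiently small $t$, the operator $g=g_\varphi+\nabla K_{\delta,t}$ has a finite orbit from $z(\sigma')$ to $z(\sigma'')$ with the following properties. All its points $x_k,y_k$ lie within $2t$ of $z(I)$, and the sum of its errors is at most $M\sqrt\delta\,|I|$, where $M$ depends only on $\kappa$.*

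*Proof.* Let $\iota$ be the sign of $\sigma''-\sigma'$, and put
$$\varphi=-\iota(m,1)-20(\gamma(\sigma'),\sigma').$$
Choose $r>0$ and a compact set $E$ in the interior of $I$ such that $|I\setminus E|\le\delta|I|$ and each point of $z(E)$ lies in a closed ball of radius $r$ contained in $C$.

We first construct a piece of orbit, called a *cycle*, which starts at $z=z(\sigma_1)$ with $\sigma_1\in E$. All smallness requirements on $t$ will be uniform in $\sigma_1\in E$. If $\nu$ is the unit outer normal at $z$, then
$$\langle\nu,v\rangle\le-\|v\|^2/(2r)\quad\Longrightarrow\quad z+v\in C. \tag{6.3}$$

*Step 1: leaving the solution set.* Since $g(z)=0$, one step with error $d$ leads from $z$ to $x_0=z+d\nu$. By (K3) and (6.3),
$$y_0:=x_0-g(x_0)=z-t(\nu+\alpha e_4)+O(t^2)\in C .$$
At $y_0$ we have $a+b<0$, so $g(y_0)=\frac12\kappa Jy_0+g^{\rm in}(y_0)$. Put
$$x_1:=z-g(y_0)=z+\tfrac12\kappa t(J\nu-\alpha e_3)+O(t\alpha)e_4+O(t^2). \tag{6.4}$$
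Since $\langle\nu,J\nu\rangle=0$ and $t^2=o(t\alpha)$, we have
$$\langle\nu,x_1-z\rangle=-\frac{\kappa t\alpha}{2\sqrt2}+O(\eta t\alpha)+O(t^2)\le-\frac{\kappa t\alpha}4,\qquad\|x_1-z\|\le t .$$
By (6.3), both $x_1$ and $x_0-g(y_0)=x_1+d\nu$ belong to $C$ for small $t$. Thus $x_1$ is reached from $x_0$ with error $d$. It differs from $z$ only in the coordinate $w$.

*Step 2: the unconstrained return.* Let $g^\circ=g_\varphi+g^{\rm in}$, and define
$$y_k=x_k-g^\circ(x_k),\qquad x_{k+1}=x_k-g^\circ(y_k),\qquad k\ge1 .$$
For small $t$, the operator $g^\circ$ is monotone and $\ell$-Lipschitz, and it also satisfies (6.2). Apply Lemma 3.1 and Theorem 2.1(a) to the exact method on the whole space. They show that $\|x_k-z\|$ is nonincreasing and that $x_k$ tends to a zero of $g^\circ$.

Write $x_k=((\xi_k,\sigma_k),w_k,0)$. All the points $x_k,y_k$ lie within $2t$ of $z$, so $\sigma_k\in I$. By (6.2), $w_k\to0$.

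Let $w'=(a',b')$ be the $w$-coordinate of either $y_k$ or $x_{k+1}$. By (6.2),
$$w'=w_k-\kappa\Theta(w_k)+O(\kappa^2\|w_k\|). \tag{6.5}$$
In the quadrant $\{a\le0\le b\}$ we have $a+b\le u\le b$, and therefore
$$a-\kappa(u-b/2)\le-\tfrac12\kappa\|w\|,\qquad b-\kappa(u+a/2)\ge\tfrac12\kappa\|w\|.$$
By (6.4), $w_1$ is within $O(\eta\|w_1\|)$ of this quadrant. Since $\eta\le\kappa^2$ and $\kappa$ is small, induction gives
$$a'\le-\tfrac14\kappa\|w_k\|,\qquad b'\ge0,\qquad\|w'\|\le2\|w_k\|,\qquad k\ge1. \tag{6.6}$$

Set $T_k=\frac12\kappa\sum_{i=1}^{k-1}u(y_i)^2$. By (6.4) and (6.5), $u(y_1)\ge\kappa t/4$. Hence
$$T_k\ge\kappa^3t^2/32,\qquad k\ge2. \tag{6.7}$$
At each $y_i$ we have $-(\varphi+20s)=\iota(m,1)+O(\delta)$. Thus (6.2) and the admissibility of $I$ imply that
$$\sigma_k-\sigma_1=\iota T_k+O(\delta T_k),\qquad\xi_k-\gamma(\sigma_k)=O(\delta T_k). \tag{6.8}$$

*Step 3: feasibility and cost.* Let $n$ be the first index for which $\|w_n\|\le\sqrt\delta\,T_n$. It exists because $w_k\to0$ and (6.7) holds, and $n\ge2$.

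Let $1\le k<n$. By (6.8) and (6.2), at both $y_k$ and $x_{k+1}$ we have
$$\xi-\gamma(\sigma)=O(\sqrt\delta\,\|w_k\|+\|w_k\|^2).$$
On the other hand, (6.6) gives $-a'-\eta\|w'\|\ge\kappa\|w_k\|/8$. As $\delta_0$ and $t$ are small, (6.1) shows that $y_k,x_{k+1}\in C$. Since $g=g^\circ$ on $C$, the steps from $x_1$ to $x_n$ are exact steps of the constrained method for $g$.

We end the cycle by replacing $x_n$ with $z(\sigma_n)$, which is an error of size $O(\sqrt\delta\,T_n)$. The cycle advances in the required direction by
$$\iota(\sigma_n-\sigma_1)\ge T_n/2\ge\kappa^3t^2/64 .$$
The sum of its errors is $2\delta t^2+O(\sqrt\delta\,T_n)$. This is at most $M_1\sqrt\delta\,|\sigma_n-\sigma_1|$, where $M_1$ depends only on $\kappa$.

*Step 4: crossing $I$.* Start at $z(\sigma')$. If the current point is $z(\sigma)$ with $\sigma\in E$, perform a cycle. Otherwise, use a single error to jump to the next point of $z(E)$ in the direction of travel, or to $z(\sigma'')$ if there is none. Such a jump is possible because $g(z(\sigma))=0$.

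Each cycle advances by at least $\kappa^3t^2/64$, so $z(\sigma'')$ is reached in finitely many steps. The cycles cost at most $M_1\sqrt\delta\,|I|$ in total, and the jumps at most $2|I\setminus E|\le2\delta|I|$. □

## 7. Proof of Theorem 5.1(a)

Suppose first that $C$ is not strictly convex. By (5.1), there are $d_j\in(0,2^{-j}]$ with $\omega(d_j)^2\ge2^jd_j$. Let $\{\Delta_k\}$ list each $d_j$ exactly $\lceil2^{-j}/d_j\rceil$ times. Then $\sum\Delta_k<\infty$ and $\sum\omega(\Delta_k)^2=\infty$, so Theorem 2.1(b) applies.

Now let $N\ge4$. We shall cross $[-\rho,\rho]$ infinitely often, in alternating directions. Divide the $i$-th crossing into finitely many $4^{-i}\delta_0$-admissible intervals. List all these oriented intervals in the order of travel as $I_1,I_2,\dots$, and let $\delta_j$ be the parameter of $I_j$. Then
$$\sum_{j\ge1}\sqrt{\delta_j}\,|I_j|<\infty. \tag{7.1}$$

Apply Lemma 6.1 to each $I_j$, with a number $t_j$ chosen inductively. Denote by $\varphi_j$ the constant, by $\mathcal O_j$ the finite orbit and by $n_j$ its number of steps. Let $K_j=K_{\delta_j,t_j}$. Let $U_j\subset(0,3t_j]$ be the finite nonempty set of positive values of $u$ at the points of $\mathcal O_j$. We take $t_j$ so small that the lemma applies and the following conditions hold.

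1. $2t_j\le2^{-j}\tau\omega(\delta_jt_j^2/4)$. By (5.1), there are arbitrarily small such $t_j$.
2. The Lipschitz constant of $g_j^{\rm in}$ is at most $2^{-j-1}\ell$, and $\sup\|\nabla K_j\|\le2^{-j}/(1+n_1+\dots+n_{j-1})$.
3. For $i<j$, $\nabla K_i$ vanishes within $2t_j$ of $z([-\rho,\rho])$. This is possible by (K1) and (K2).
4. If $j>1$, then $\log(3t_j)\le\log(\min U_{j-1})-A_0$, where $A_0$ is a large absolute constant.

By condition 4, interpolation with a fixed smooth step function gives a map $\varphi$ as in Lemma 3.2 which equals $\varphi_j$ in a neighborhood of $\log U_j$ for every $j$. Define
$$g=g_\varphi+\sum_{j=1}^\infty\nabla K_j .$$
The series converges uniformly, so $g$ is continuous and monotone. The operator $g_\varphi+\sum g_j^{\rm in}$ is $\ell$-Lipschitz. By (K1) and condition 1,
$$\sum_j\|g_j^{\rm out}(x)\|\le\tau\omega(\operatorname{dist}(x,C)).$$
Hence $f=g/\tau\in\mathcal M(C,\omega)$.

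At the points of $\mathcal O_j$ we have $g_\varphi=g_{\varphi_j}$. By conditions 2 and 3, $g$ differs there from $g_{\varphi_j}+\nabla K_j$ by at most $2^{-j}/n_j$. Since $P_C$ is nonexpansive, $\mathcal O_j$ is an orbit for $g$ whose errors sum to at most $M\sqrt{\delta_j}\,|I_j|+2^{-j}$.

By (7.1), the concatenation of $\mathcal O_1,\mathcal O_2,\dots$ has summable errors. It visits both $z(-\rho)$ and $z(\rho)$ infinitely often. □

## 8. Proof of Theorem 5.1(b)

**Step 1: the cluster set.** The orbit is bounded, so $\mu_k\to0$ by the continuity of $g$. Lemma 3.1, with $x_*=P_S(x_k)$, gives
$$\operatorname{dist}(x_{k+1},S)^2\le\operatorname{dist}(x_k,S)^2-c_0r_k^2+o(1).$$
The continuous function $\|x-P_C(x-g(x))\|$ vanishes exactly on $S$. Thus, for each $\delta>0$ and all large $k$, the squared distance decreases by a fixed amount if it exceeds $\delta$, and increases by at most $o(1)$ otherwise. Consequently, $\operatorname{dist}(x_k,S)\to0$. By continuity, $x_k-y_k\to0$ and $x_{k+1}-x_k\to0$.

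The cluster set $\Omega$ of $\{x_k\}$ is therefore a compact connected subset of $S$. Assume, for a contradiction, that it is not a singleton. By strict convexity, the relative interior $\operatorname{ri}S$ lies in $\operatorname{int}C$. Hence $g$ vanishes on $\operatorname{ri}S$, and so on $S$. In particular,
$$\langle g(x),x-x_*\rangle\ge0,\qquad x\in\mathbb R^N,\ x_*\in S. \tag{8.1}$$

Suppose that $p\in\Omega\cap\operatorname{int}C$. If $k$ is large and $x_k$ is near $p$, then $x_k,y_k\in C$ and $\mu_k\le2\varepsilon_k$. Lemma 3.1 then gives $\|x_{k+1}-p\|\le\|x_k-p\|+O(\varepsilon_k)$. Since $\sum\varepsilon_k<\infty$, this forces $x_k\to p$.

Thus $\Omega\subset\partial C$. A line meets $\partial C$ in at most two points, so $\dim S\ge2$.

**Step 2: motion parallel to $S$.** Translate so that the affine hull $\Pi$ of $S$ is a subspace, and let $\pi$ be the orthogonal projection onto $\Pi$. If $\Pi=\mathbb R^N$, put $h=0$. Otherwise $N=3$, and we put $h(x)=\langle e,x\rangle$, where $e$ is a unit normal to $\Pi$. Write
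$$v_k=\bar x_{k+1}-x_k=-g(y_k)-b_k,\qquad E_k=\|\pi g(y_k)\|+\|b_k\|.$$
Here $b_k$ lies in the normal cone of $C$ at $\bar x_{k+1}$, and $\|\pi v_k\|\le E_k\to0$.

Let $m\in\operatorname{ri}S$. Choose $\rho>0$ so that the ball of radius $\rho$ about $m$ lies in $C$ and its intersection with $\Pi$ lies in $S$. By (8.1) and (1.1),
$$\langle g(y_k),y_k-m\rangle\ge\rho\|\pi g(y_k)\|,\qquad\langle b_k,\bar x_{k+1}-m\rangle\ge\rho\|b_k\|.$$
Hence $\langle v_k,y_k-m\rangle\le-(\rho-o(1))E_k$. For large $k$, it follows that
$$\begin{aligned}\|\pi\bar x_{k+1}-m\|^2-\|\pi x_k-m\|^2&=2\langle\pi v_k,y_k-m\rangle+o(1)E_k\\&\le-\rho E_k-2h(v_k)h(y_k).\end{aligned} \tag{8.2}$$

If $\Pi=\mathbb R^N$, then (8.2) shows that $\|x_k-m\|$ converges for each $m\in\operatorname{int}S$. This makes $\Omega$ a singleton. So from now on $N=3$ and $\dim S=2$.

**Step 3: a good cluster point.** The set $\Omega$ contains an open arc of the closed convex curve $\Pi\cap\partial C$. By convexity, $S$ coincides with $\Pi\cap C$ near each point of this arc. We claim that the arc contains a point $p$ with the following properties.

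**(P1)** $S$ has a unique unit outer normal $e'\in\Pi$ at $p$. Each nonzero outer normal of $C$ at $p$ has the form $\alpha e'+\beta e$ with $\alpha>0$.

**(P2)** For each sign, the unit outer normals of $C$ at boundary points $c\to p$ with $\pm h(c)>0$ converge to a single vector $\nu^\pm=\alpha^\pm e'+\beta^\pm e$.

To see this, describe $C$ near a point of the arc by $\zeta\le\Gamma(\xi,h)$, where $(\xi,\zeta)$ are orthonormal coordinates in $\Pi$ and $\Gamma$ is concave. Let $\Gamma_\pm(\xi)$ be the right and left derivatives of $\Gamma(\xi,\cdot)$ at $0$. They are pointwise limits of continuous functions, so by Baire's theorem both are continuous at all points of a residual set. Choose $\xi_0$ in this set at which $\Gamma(\cdot,0)$ is differentiable, and let $p$ be the corresponding point of the arc.

The supergradients of $\Gamma$ at $(\xi_0,0)$ form the segment $\{\partial_\xi\Gamma(\xi_0,0)\}\times[\Gamma_+(\xi_0),\Gamma_-(\xi_0)]$. This gives (P1). At a point $(\xi,h)$ with $h>0$, the second component of any supergradient is at most $\Gamma_+(\xi)$. As $(\xi,h)\to(\xi_0,0)$, these supergradients can accumulate only on the above segment, and hence only at its lower endpoint. The case $h<0$ is symmetric. This gives (P2).

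By (P1), $p-t_0e'\in\operatorname{ri}S\subset\operatorname{int}C$ for some $t_0>0$. We may therefore now take the $\zeta$-axis along $e'$. By (P2),
$$|\Gamma(\xi,h)-\Gamma(\xi,0)|\le(|\beta^\pm|/\alpha^\pm+o(1))|h|$$
as we approach $p$ with $\pm h>0$. Let $c\in C$ tend to $p$ with $\pm h(c)\ge0$. Then a shift in the direction $-e'$, of length at most $(|\beta^\pm|/\alpha^\pm+o(1))|h(c)|$, brings $\pi c$ into $S$. A further small shift in that direction keeps it there. In particular,
$$\|g(c)\|\le\ell\operatorname{dist}(c,S),\qquad\operatorname{dist}(c,S)\le(1/\alpha^\pm+o(1))|h(c)|. \tag{8.3}$$

**Step 4: the key estimate.** Put $A=5/(1-\ell)$ and
$$R_k=|h(v_k)|+|h(x_k)|+|h(y_k)|,$$
$$\gamma_k=\big(\varepsilon_k+R_k+\|g(x_k)-g(\bar x_k)\|\big)^{1/2}\to0 .$$
We claim that there is a neighborhood $U$ of $p$ such that, for all large $k$ with $x_k\in U$,
$$Q_k:=-2h(v_k)h(y_k)+A\big(h(\bar x_{k+1})^2-h(x_k)^2\big)\le\gamma_kE_k+\varepsilon_k. \tag{8.4}$$

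Suppose that (8.4) fails along a subsequence with $x_k\to p$. We drop the index $k$ and pass to further subsequences freely. Since $Q>0$, we have $h(v)\ne0$. Replacing $e$ by $-e$ if necessary, assume that $\sigma:=-h(v)>0$. Then
$$\gamma E+\varepsilon<Q=\sigma\big(2h(y)+A\sigma-2Ah(x)\big)\le2A\sigma R .$$
Since $R\le\gamma^2$, we obtain
$$E+\varepsilon=o(\sigma),\qquad\gamma^2E+\gamma\varepsilon=o(\sigma R),\qquad g(y)=\sigma e+o(\sigma). \tag{8.5}$$
Let $X,Y,Z$ be the limits of $h(x)/R$, $h(y)/R$ and $\sigma/R$. Then
$$|X|+|Y|+Z=1,\qquad2Y+AZ\ge2AX. \tag{8.6}$$
In Steps 5 and 6 we show that
$$Y\ge0,\qquad Z\le\ell Y,\qquad Y\le X+\ell|X|. \tag{8.7}$$
These inequalities and the first relation in (8.6) imply that $X>0$ and $Y,Z\le(1+\ell)X$. Therefore
$$2Y+AZ-2AX\le(4-A(1-\ell))X<0 .$$
This contradicts (8.6), and so (8.4) follows from (8.7).

**Step 5: the first two inequalities in (8.7).** By (8.3) applied to $\bar y$, we have $\operatorname{dist}(y,S)=O(R)$. Hence (8.1) and (8.5) give
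$$0\le\langle g(y),y-P_S(y)\rangle=\sigma h(y)+o(\sigma R).$$
Thus $Y\ge0$.

Fix $t>0$ and put $c=\bar y-tRe'$. We show that
$$g(c)-g(y)=o(R). \tag{8.8}$$
Choose a unit vector $q$ with $\langle g(c)-g(y),q\rangle=-\|g(c)-g(y)\|$. For a small fixed $\theta>0$, both $c$ and $c'=c+\theta Rq$ eventually lie in $C$, and $g(c')=O(R)$ by (8.3).

Inequality (8.1), with $x_*=p-t_0e'$, gives $\langle g(c'),e'\rangle\ge-o(R)$. By (8.5), $\langle g(y),e'\rangle=o(R)$. Monotonicity now yields
$$0\le R^{-1}\langle g(c')-g(y),c'-y\rangle\le\theta\langle g(c')-g(y),q\rangle+o(R).$$
Hence $\|g(c)-g(y)\|\le\ell\theta R+o(R)$. Since $\theta$ is arbitrarily small, (8.8) follows.

If $t$ is large, then $\pi c\in S$ by Step 3, and so $\|g(c)\|\le\ell|h(\bar y)|$. With (8.5) and (8.8), this gives $Z\le\ell Y$. Letting $t$ be arbitrarily small in (8.8), we also obtain
$$g(\bar y)-g(y)=o(R). \tag{8.9}$$

**Step 6: the last inequality in (8.7).** Put $n=g(x)-g(\bar x)$, so that $\|n\|\le\gamma^2$.

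*Case 1: $n=o(R)$.* We have $\|\bar x_{k+1}-\bar y\|\le\|g(x)-g(y)\|$. By (8.5) and (8.9), this gives
$$\|x-y-\sigma e\|\le\ell\|x-y\|+o(R).$$
Thus $(x-y)/R$ is bounded, and its limit $D$ satisfies $\|D-Ze\|\le\ell\|D\|$. This is impossible if $h(D)<0$. Therefore $Y\le X$.

*Case 2: $R=O(\|n\|)$.* Let $n/\|n\|\to\nu$. For $c\in C$ and $\theta\in(0,1]$, monotonicity at the points $x$ and $\bar x+\theta(c-\bar x)$ gives
$$\langle n,c-\bar x\rangle\le\|n\|\varepsilon/\theta+\theta\|c-\bar x\|^2+\varepsilon\|c-\bar x\|. \tag{8.10}$$
First take $\theta=\gamma$ and $c=\bar x_{k+1}=\bar x-\sigma e+O(E+\varepsilon)$. By (8.5), we get $-\sigma h(n)\le o(\sigma R)$, that is,
$$h(n)\ge-o(R). \tag{8.11}$$
Next let $\lambda$ denote either $R$ or $\|n\|$. Taking arbitrarily small fixed values of $\theta$ in (8.10), we see that
$$c\in C,\quad c-\bar x=O(\lambda)\quad\Longrightarrow\quad\langle\nu,c-\bar x\rangle\le o(\lambda). \tag{8.12}$$

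Apply (8.12) to $c=\bar x+Rq$, where $q$ is any fixed vector with $p+q\in\operatorname{int}C$. It follows that $\nu$ is an outer normal at $p$. By (P1) and (8.11),
$$\nu=\alpha e'+\beta e,\qquad\alpha>0,\quad\beta\ge0 .$$

If $\pm X>0$, then $\nu=\nu^\pm$. Indeed, let $\langle\nu^\pm,q\rangle<0$ and $\|q\|<|X|/2$. The segment $[\bar x,\bar x+Rq]$ eventually lies in $\{\pm h>0\}$. It also lies in $C$, since at an exit point some unit outer normal would have a nonnegative inner product with $q$, contrary to (P2). So (8.12) gives $\langle\nu,q\rangle\le0$ for all such $q$, whence $\nu=\nu^\pm$.

Consequently, whether or not $X=0$, (8.3) yields
$$\alpha\|g(\bar x)\|\le\ell|X|R+o(R). \tag{8.13}$$

Suppose that $\beta=0$. Then $\alpha=1$ and $\nu=e'$, so eventually $\bar x-n\in C$. Since $\bar y=P_C(x-g(\bar x)-n)$, we have
$$\|\bar y-(\bar x-n)\|\le\varepsilon+\|g(\bar x)\| .$$
Now (8.11) and (8.13) give $Y\le X+\ell|X|$.

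Suppose that $\beta>0$. We may assume that $Y>X$. Write $\bar y-x=-g(\bar x)-n-b'$, where $b'$ lies in the normal cone at $\bar y$. All these terms are $O(\|n\|)$. Divide by $\|n\|$ and pass to the limit, with $R/\|n\|\to\vartheta\ge0$. We obtain
$$D=-\hat g-\nu-\hat b,\qquad h(D)=\vartheta(Y-X),\qquad\alpha\|\hat g\|\le\vartheta\ell|X| .$$
Here $\hat b=\alpha'e'+\beta'e$ lies in the normal cone at $p$. Moreover, $\langle\nu,D\rangle\le0$ by (8.12), and $\langle\hat b,D\rangle\ge0$ by (1.1).

If $\vartheta=0$, then $\hat g=0$ and $D=-(\alpha+\alpha')e'$. The inequality $\langle\hat b,D\rangle\ge0$ forces $\alpha'=0$, so $\hat b=0$ by (P1). Then $h(D)=-\beta\ne0$, a contradiction.

Thus $\vartheta>0$ and $h(D)>0$. Let $T=\alpha e-\beta e'$, a unit vector orthogonal to $\nu$. We have
$$\langle\hat b,T\rangle\,h(D)=\alpha\langle\hat b,D\rangle-\alpha'\langle\nu,D\rangle\ge0,$$
so $\langle\hat b,T\rangle\ge0$. Since $e=\alpha T+\beta\nu$,
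$$\vartheta(Y-X)=h(D)\le\alpha\langle D,T\rangle\le\alpha\|\hat g\|\le\vartheta\ell|X| .$$
This proves (8.7), and with it (8.4).

**Step 7: conclusion.** For $m\in\operatorname{ri}S$, define
$$V_m(x)=\|\pi x-m\|^2+Ah(x)^2 .$$
By (8.2) and (8.4),
$$V_m(x_{k+1})\le V_m(x_k)+O(\varepsilon_k)$$
for all large $k$ with $x_k\in U$.

The sets $W_m=\{x:V_m(x)\le2V_m(p)\}$ are neighborhoods of $p$ which shrink to $\{p\}$ as $m\to p$. Since $p$ is a cluster point and $\sum\varepsilon_k<\infty$, the sequence $\{x_k\}$ eventually stays in each $W_m$ which is contained in $U$. Hence $\Omega=\{p\}$, contrary to our assumption.

Therefore $\{x_k\}$ converges to a point of $S$, and $\{y_k\}$ has the same limit. □

## 9. Two further examples

If $C\subset\mathbb R^N$ is compact and $f$ is also locally Lipschitz on $\mathbb R^N$, then $\mu_k=O(\varepsilon_k)$, and the proof of Theorem 2.1(a) applies to all summable errors. In infinite dimensions, even smoothness of $f$ does not suffice, however fast the errors decay.

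**Example 9.1.** Let $H$ have an orthonormal basis $e,e_0,e_1,\dots$. Put
$$s_k=(1+\sin\sqrt k)/4,\qquad p_k=e_k+s_ke,\qquad n_k=p_k-p_{k+1},$$
and let $C$ be the closed convex hull of $\{p_k\}$. Then $\|n_k\|\le3/2$, and $\langle n_k,p_j-p_k\rangle\le-3/4$ for $j\ne k$.

Given any positive numbers $\Delta_k$, let $d_k=\min\{\Delta_k,1\}/4$. Choose smooth nondecreasing functions $\phi_k$ which vanish on $(-\infty,0]$ and satisfy $\phi_k(d_k\|n_k\|^2)=1$. Define
$$g(x)=\sum_{k=0}^\infty\phi_k(\langle n_k,x-p_k\rangle)\,n_k .$$
The sum is locally finite, because $n_k\to0$ weakly and $\langle n_k,p_k\rangle\to1$. Thus $g$ is the gradient of a convex $C^\infty$ function, and $g=0$ on $C$.

For $x_k=p_k$ and $y_k=p_k+d_kn_k$ we have $g(y_k)=n_k$. So these points form an orbit with errors $\Delta_k$. It does not converge weakly, since $\langle e,x_k\rangle=s_k$.

The exponent $1/2$ does not carry over to the subgradient extragradient method of [3], which is the subject of [10, Theorem 5.2]. In that method $y_k=\bar y_k$, and the second projection is onto
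$$T_k=\{w\in H:\langle x_k-g(x_k)-y_k,w-y_k\rangle\le0\}.$$

**Example 9.2.** Let $H=\mathbb R$, $C=[-1,0]$ and $f(x)=\omega(x_+)$, where $\omega$ is any modulus with $\omega(t)/t\to\infty$ as $t\to0^+$. Then $f\in\mathcal M(C,\omega)$. For small $x_0>0$, the point $y_0=x_0-\tau\omega(x_0)$ lies in $C$. Hence $T_0=\mathbb R$, $f(y_0)=0$ and $x_1=x_0$. Even the exact iterates remain forever at an infeasible point.
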